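\documentclass{article}
\usepackage{amssymb, fullpage, amsmath, amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\begin{document}

\title{On the Complexity of Minimum Latency Scheduling with Persistent Messages: A Transition at Path Loss Exponent Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the physical (SINR) model with unrestricted powers and a common threshold $\beta\ge1$, when $n$ given \emph{persistent} messages must succeed in every round. For all fixed rational $\alpha>2$ and $\beta\ge1$, where $\alpha$ is the path loss exponent, we show that the Euclidean plane is universal: persistent messages can be placed so that $m$ further messages behave as under any prescribed gain matrix. The construction has polynomial size if the matrix has polynomially bounded range and precision. Consequently, scheduling the $m$ messages in the fewest rounds, and admitting as many as possible to one round, are both NP-hard to approximate within $m^{1-\epsilon}$.

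The exponent $2$ is sharp. For $\alpha<2$, in every metric space, persistent messages preserve the metric structure of interference up to a constant, and admission has an $O(1)$-approximation. The ratio is polylogarithmic in $n$ for $\alpha=2$. For every fixed $\alpha$ it is polynomial in $1/\delta$ if the persistent messages have SINR margin $\delta$. The same ratios hold for scheduling, with an additional factor $O(\log m)$.
\end{abstract}

\section{Introduction}
The minimum latency scheduling (MLS) problem asks for a round and a power level for each of a set of wireless messages, so that every message meets its SINR threshold and few rounds are used. Lin and Schalekamp~\cite{LS} proved that MLS is NP-hard in the plane for $\alpha\ge3$ with no limit on the powers. Their reduction has only the positions of the nodes to work with. In this paper we ask how much positions alone can express.

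We allow the input to contain $n$ \emph{persistent} messages, which must succeed in every round but may adapt their powers. They model calls in progress, or the primary users of a channel. The other $m$ messages are \emph{requests}. Scheduling the requests is \emph{persistent MLS}, and fitting as many as possible into one round is \emph{admission control}. For a fixed common threshold $\beta\ge1$ and unrestricted powers we prove the following.
\begin{itemize}
\item For rational $\alpha>2$ and rational $\beta$, every family of feasible sets that arises from an arbitrary gain matrix also arises in the plane, in the presence of suitable persistent messages (Theorem~\ref{thm:univ} and Corollary~\ref{cor:exact}). Both problems are then NP-hard to approximate within $m^{1-\epsilon}$, although a factor $m$ is trivial (Corollary~\ref{cor:hard}).
\item For $\alpha<2$, persistent messages cannot destroy the geometry of any metric space, however many there are (Theorem~\ref{thm:metric}). Admission control has an $O(1)$-approximation for $\alpha<2$, and a $(\log n)^{O(1)}$-approximation for $\alpha=2$ (Theorem~\ref{thm:alg}).
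\item For every $\alpha$, if the persistent messages remain feasible at threshold $(1+\delta)\beta$, where $0<\delta\le1$, then admission control has an $O(\delta^{-O(\alpha)})$-approximation. For $\alpha>2$ the polynomial dependence on $1/\delta$ is necessary.
\end{itemize}
The algorithms extend to persistent MLS at the cost of a factor $O(\log m)$. Thus polynomial inapproximability begins exactly above $\alpha=2$, in the range usually regarded as the easier one. The hard instances need persistent messages that are close to saturation. We do not improve the factor $4/3$ of~\cite{LS} for MLS without persistent messages.

The obstacle for the reduction is that every sender disturbs every receiver, by an amount dictated by distance. The key idea is that power control can itself carry interference. In a suitable chain of messages, a disturbance at one end forces a power increase at the other end, while the middle is almost invisible from outside. Such chains can cross each other when $\alpha>2$.

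\subsection{Previous Work}
Without persistent messages, geometry is a great help. Kesselheim~\cite{K11,K12} gave a constant-factor approximation for the largest feasible set with power control, in every metric space and with individual thresholds of at least~$1$. Halld\'orsson and Tonoyan~\cite{HT} gave an $O(\log^*\Delta)$-approximation for MLS in the plane for $\alpha>2$, where $\Delta$ is the ratio of the extreme message lengths. Arbitrary gain matrices, in contrast, encode independent sets in arbitrary graphs; see~\cite{BH}, whose matrix we use in Corollary~\ref{cor:hard}.

Admission under power control has a long history in engineering~\cite{BCP}. The closest worst-case result is that of Halld\'orsson and Mitra~\cite{HM}. For \emph{uniform} power they obtain an $O(n)$-approximation, and a constant factor when the optimum exceeds a large multiple of $n\sqrt{\log n}$. We know of no earlier approximation guarantee for admission control with unrestricted powers.

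Several of our tools are borrowed. The two-layer drawing in Section~\ref{sec:relay} is that of Eppstein~\cite{E}. Section~\ref{sec:alg} uses Nummelin's splitting~\cite{Nu} and Na\"im's normalization of a Green function~\cite{Na}, and Lemma~\ref{lem:cut} is an inequality of the type introduced by Ancona~\cite{A}. Frazier, Nazarov and Verbitsky~\cite{FNV} estimate Neumann series of quasi-metric kernels, with constants that depend on the distance from criticality. Our bound for $\alpha<2$ has no such dependence. The final greedy step is Kesselheim's algorithm~\cite{K12}. We analyze it again only to obtain explicit constants.

\subsection{Outline}
Section~\ref{sec:pre} defines the model. Section~\ref{sec:over} sketches the reduction, and Section~\ref{sec:red} carries it out. Section~\ref{sec:alg} contains the converse and the algorithm, and Section~\ref{sec:open} lists open problems. Two calculations are left to the Appendix.

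\section{Preliminaries}\label{sec:pre}
\subsection{Physical Model}
The gain between points $p$ and $q$ is $g(p,q)=d(p,q)^{-\alpha}$. A message $e$ has a sender $s_e$, a receiver $r_e$, a length $\ell_e=d(s_e,r_e)>0$ and a threshold $\beta_e$. A set $S$ of messages is \emph{feasible} if there are powers $P_e>0$ with
\[
P_e>c_e\sum_{f\in S\setminus\{e\}}P_f\,g(s_f,r_e)\quad\text{for all }e\in S,\qquad\text{where }c_e=\beta_e\ell_e^\alpha .
\]
Noise would not change feasibility, since all powers can be scaled up. Put $A_{ef}=c_e\,g(s_f,r_e)$ for $e\ne f$, and $A_{ee}=0$. Write $\rho(S)$ for the spectral radius of the principal submatrix $A_S$, with $\rho(\emptyset)=0$. Then $S$ is feasible if and only if $\rho(S)<1$~\cite{Z}. An \emph{arbitrary gain matrix} means that $A$ is replaced by any nonnegative matrix with zero diagonal.

We use the following standard facts about nonnegative matrices~\cite[Chapter 8]{HJ}. If $P>0$ and $AP\le tP$, then $\rho(A)\le t$. If $P>0$ and $AP\ge tP$, then $\rho(A)\ge t$. Increasing entries, or adding rows and columns, cannot decrease $\rho$. If all off-diagonal entries are positive, there is a \emph{Perron vector} $P>0$ with $AP=\rho(A)P$.

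\subsection{Persistent MLS and Admission Control}
The constants $\alpha>0$ and $\beta\ge1$ are fixed, and hidden constants may depend on them. An instance consists of a feasible set $B$ of $n$ persistent messages and of requests $1,\dots,m$, all with threshold $\beta$. In bounds we take $m,n\ge2$. A set $S$ of requests is \emph{admissible} if $B\cup S$ is feasible. We assume that each single request is admissible. Admission control asks for a largest admissible set, and persistent MLS for a partition into the fewest admissible sets.

Two messages with a common node have $A_{ef}A_{fe}\ge1$ or an infinite entry, so they cannot share a round. We say that $B$ has \emph{margin} $\delta\in(0,1]$ if it is feasible at threshold $(1+\delta)\beta$. As usual, algorithms may perform exact arithmetic on the gains.

\subsection{Bounded Networks}
The intermediate steps of the reduction use planar networks with arbitrary individual thresholds $\beta_e>0$. For $\Gamma\ge2$, such a network is \emph{$\Gamma$-bounded} if it has at most $\Gamma$ messages, and all thresholds and all distances between two endpoints lie in $[1/\Gamma,\Gamma]$. In particular, endpoints are distinct. A set $S$ is \emph{$\Gamma$-light} if $\rho(S)\le1-1/\Gamma$, and \emph{$\Gamma$-heavy} if $\rho(S)\ge1+1/\Gamma$.

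A \emph{replacement} of a $\Gamma$-bounded network is a $\Gamma'$-bounded network, with $\Gamma'=\Gamma^{O(1)}$, whose messages are partitioned into groups, one for each old message. We require that the groups of a $\Gamma$-light set form a $\Gamma'$-light set, and that those of a $\Gamma$-heavy set form a $\Gamma'$-heavy set.

\begin{fact}\label{fact:pert}
Changing the coordinates and thresholds of a $\Gamma$-bounded network by at most $\zeta$, a sufficiently small constant times $\Gamma^{-3}$, gives a replacement with $\Gamma'=2\Gamma$.
\end{fact}
\begin{proof}
Every entry of $A$, and hence every $\rho(S)$, changes by a factor $1\pm O(\zeta\Gamma)$.
\end{proof}

\section{High Level Overview of the Reduction}\label{sec:over}
We are given a matrix $M$, and want the power of request $j$ to affect request $i$ with strength $M_{ij}$. This is easy if tiny thresholds are allowed. A message with a tiny threshold acts as a \emph{relay}: it reacts to a sender placed very near its receiver, disturbs a receiver placed very near its sender, and is otherwise negligible. We connect $j$ to $i$ by two relays, arranged so that the first relays do not cross each other and neither do the second.

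The \emph{chain gadget} then replaces a relay by $N$ short messages along its segment, all with thresholds at least $2\beta$. The powers in the chain are concentrated near the relay's sender by design. Each short message is disturbed more by its predecessor than by its successor, and this drift makes the chain respond almost only to interference near the relay's receiver. The error in this response is controlled by $N^{2-\alpha}$. We use the gadget on the first relays, and then with a much larger $N$ on the second relays, whose chains pass through the gaps in the first chains. Finally, a \emph{threshold gadget} brings every threshold down to exactly $\beta$.

\section{Reduction}\label{sec:red}
In this section $\alpha>2$ and $\beta\ge1$ are rational.

\subsection{Relay Network}\label{sec:relay}
\begin{lemma}[Relays]\label{lem:relay}
Let $M$ be an $m\times m$ matrix with zero diagonal and all other entries in $[1/\Gamma,\Gamma]$, where $m\le\Gamma$. For some $\Gamma'=\Gamma^{O(1)}$ there is a $\Gamma'$-bounded network of terminals $t_i$, with threshold $\beta$, and relays $u_{ij},v_{ij}$ for $i\ne j$, with the following properties.
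\begin{enumerate}
\item The segments of the $u_{ij}$ are pairwise at least $1/\Gamma'$ apart, and so are those of the $v_{ij}$.
\item The terminals $t_i$, $i\in S$, together with all relays form a $\Gamma'$-light set if $\rho(M_S)\le1-1/\Gamma$, and a $\Gamma'$-heavy set if $\rho(M_S)\ge1+1/\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda$ be a sufficiently small inverse power of $\Gamma$. Define the \emph{sites} $T_i=(i+\frac12,i+\frac12)$ and $X_{ij}=(j,i)$.
\begin{itemize}
\item The terminal $t_i$ has receiver $T_i$ and sender $T_i'=T_i+(\lambda,0)$.
\item The relay $u_{ij}$ lies on the segment $T_j'X_{ij}$. Its receiver is at distance $\lambda^2$ from $T_j'$, and its sender is $X_{ij}$.
\item The relay $v_{ij}$ lies on the segment $X_{ij}T_i$. Its receiver is at distance $\lambda^2$ from $X_{ij}$, and its sender is at distance $\lambda^2$ from $T_i$.
\end{itemize}
For fixed $j$, the $u_{ij}$ lie on rays from $T_j'$ whose angles differ by $\Omega(m^{-2})$. Different values of $j$ use separated vertical strips. Likewise the $v_{ij}$ lie on rays from $T_i$, in separated horizontal strips. This gives the first property, and all endpoints are $\Omega(\lambda^2/m^2)$ apart.

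Let $b=\lambda^\alpha/\beta$, and choose the thresholds so that $c_{u_{ij}}=\lambda^{2\alpha}$ and $c_{v_{ij}}=\lambda^{2\alpha}bM_{ij}$. Divide the rows of the $v_{ij}$ in $A$ by $b$, and multiply their columns by $b$. This preserves every $\rho(S)$. The \emph{intended} entries become
\[
A_{u_{ij},t_j}=1,\qquad A_{v_{ij},u_{ij}}=M_{ij},\qquad A_{t_i,v_{ij}}=1 .
\]
Every other entry is $O(\Gamma\lambda^\alpha)$. Indeed, nodes near different sites are at least $1/2$ apart. The only other case is the sender of $v_{ij}$ and the receiver of $u_{ki}$. These are at least $\lambda/2$ apart, and $c_{u_{ki}}=\lambda^{2\alpha}$.

Let $p$ be the Perron vector of $M_S$ with largest entry $1$. For a number $t$, consider the vector with entries $p_i$ at $t_i$, $p_j/t$ at $u_{ij}$, and $M_{ij}p_j/t^2$ at $v_{ij}$.

If $\rho(M_S)\ge1+1/\Gamma$, keep only the messages whose indices all lie in $S$, and take $t=\rho(M_S)^{1/3}$. The intended entries alone multiply the vector by $t$, so the set is heavy.

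If $\rho(M_S)\le1-1/\Gamma$, then $p\ge M_Sp$ gives $p_i\ge1/\Gamma$ on $S$. Put $p_j=1/(2\Gamma^4)$ for $j\notin S$, and $t=(1-1/(2\Gamma))^{1/3}$. Then $\sum_jM_{ij}p_j\le t^3p_i$ for $i\in S$, so the intended entries multiply each coordinate by at most $t$. All coordinates lie in $[1/(2\Gamma^5),2\Gamma]$. Hence the other entries add at most $(1-t)/2$ to this factor when $\lambda$ is small, and the set is light.
\end{proof}

\subsection{Chain Gadget}
\begin{lemma}[Chains]\label{lem:chain}
Let $F$ be a set of messages in a $\Gamma$-bounded network whose segments are pairwise at least $1/\Gamma$ apart. There is a replacement in which each message of $F$ becomes a group of messages with thresholds at least $2\beta$. Every other message is its own group, keeps its threshold, and has its endpoints moved by at most $1/(4\Gamma)$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a small constant times $\Gamma^{-3}$. If an endpoint of a message outside $F$ is within $\zeta$ of a segment of $F$, move it by $2\zeta$ perpendicular to that segment. By Fact~\ref{fact:pert}, after increasing $\Gamma$ polynomially, we may assume that each segment of $F$ is also at least $\eta=1/\Gamma$ away from the endpoints of all other messages.

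\emph{Construction.} Fix $e\in F$, and let $\gamma(x)=r_e+x(s_e-r_e)$ for $x\in[0,1]$. Let $q$ be at least $\eta$ away from this segment. Then $d(\gamma(x'),q)\le(1+\Gamma^2|x-x'|)\,d(\gamma(x),q)$. With $\Lambda=(1+\Gamma^2)^\alpha$, convexity gives
\begin{equation}\label{eq:lip}
1-\Lambda|x-x'|\le\frac{g(\gamma(x),q)}{g(\gamma(x'),q)}\le1+\Lambda|x-x'| .
\end{equation}

Fix a constant $\theta\in(0,\frac12]$ with $\theta^{-\alpha}\ge2\beta(2^{\alpha+2}+1)$. Let $N$ be a large power of $\Gamma$, and put $\sigma=\ell_e/N$ and $x_k=k/N$. The chain has messages $k=0,\dots,N-1$, with receiver $\gamma(x_k)$ and sender $\gamma(x_k+\theta/N)$. The gain from sender $j$ to receiver $k\ne j$ is $\sigma^{-\alpha}w(k-j)$, where $w(t)=|t-\theta|^{-\alpha}$. Define a power profile by
\[
a=\lceil40\Lambda/\eta\rceil,\qquad H(x)=1+a^2x^a,\qquad Z=\sum_jH(x_j),\qquad h_k=H(x_k)/Z .
\]
Choose the threshold of message $k$ so that its coefficient $c_k$ satisfies
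\begin{equation}\label{eq:ck}
h_k=c_k\Big(\frac1{c_e}+\sigma^{-\alpha}\sum_{j\ne k}w(k-j)h_j\Big).
\end{equation}
Thus the profile exactly meets the thresholds under a uniform outside interference $1/c_e$. Finally, put
\[
E_k=c_e\sigma^{-\alpha}\sum_{j\ne k}w(k-j)h_j\,(x_k^2-x_j^2).
\]
The next fact is proved in Appendix~\ref{app:chain}. It is where $\alpha>2$ is needed.

\begin{fact}\label{fact:chain}
If $N$ is a sufficiently large power of $\Gamma$, then
(i) $\sum_kh_k(1-x_k)\le2/a$;
(ii) all thresholds in the chain lie between $2\beta$ and $\Gamma^{O(1)}$; and
(iii) there is $\tau\in(0,\eta/20]$ with $\tau E_k\ge2\Lambda x_k-\eta/4$ for all $k$.
\end{fact}

\emph{Correctness.} The new network is $\Gamma^{O(1)}$-bounded. Let $S$ be a light or heavy set of old messages, with Perron vector $P$ and $\rho=\rho(S)$. Messages of $S\setminus F$ keep their powers. For $e\in S\cap F$, message $k$ of its chain gets power
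\[
P_k'=P_eh_k(1\pm\tau x_k^2),
\]
with the upper sign if $S$ is light and the lower sign if $S$ is heavy.

By \eqref{eq:lip}, (i) and $\tau\le\eta/20$, the interference of this chain at any point $q$ at least $\eta$ away from its segment is within a factor $1\pm\eta/8$ of $P_e\,g(s_e,q)$. Write $A'$ for the new matrix, restricted to the groups of $S$. For $f\in S\setminus F$, it follows that $(A'P')_f$ is within a factor $1\pm\eta/8$ of $\rho P_f$.

Now consider message $k$ in the chain of $e$. Write the interference it receives from outside its chain as $\varphi_kP_e/c_e$. The old interference at $r_e$ was $\rho P_e/c_e$. The previous paragraph and \eqref{eq:lip} therefore give
\[
\varphi_k\le1-\eta/2+\Lambda x_k\ \ \text{if $S$ is light},\qquad
\varphi_k\ge1+\eta/2-2\Lambda x_k\ \ \text{if $S$ is heavy}.
\]
By \eqref{eq:ck},
\[
P'_k-(A'P')_k=\frac{P_ec_k}{c_e}\big(1\pm\tau x_k^2\pm\tau E_k-\varphi_k\big).
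\]
By (iii), the bracket is at least $\eta/4$ in the light case and at most $-\eta/4$ in the heavy case. Also $P_ec_k/c_e\ge\Gamma^{-O(1)}P_k'$ by \eqref{eq:ck}. Hence $A'P'\le(1-1/\Gamma')P'$ in the light case and $A'P'\ge(1+1/\Gamma')P'$ in the heavy case, for some $\Gamma'=\Gamma^{O(1)}$.
\end{proof}

\subsection{Threshold Gadget}
\begin{lemma}[Uniform thresholds]\label{lem:thr}
Suppose that every threshold in a $\Gamma$-bounded network is either $\beta$ or at least $2\beta$. Then there is a replacement in which all thresholds equal $\beta$, and each old message of threshold $\beta$ is its own group.
\end{lemma}
\begin{proof}
Let $\varepsilon$ be a sufficiently small inverse power of $\Gamma$. For each $e$ with $\beta_e\ge2\beta$, put
\[
y=\frac{\beta_e-\beta}{\beta(1+\beta_e)}\in\Big[\frac1{1+2\beta},\frac1\beta\Big),\qquad\text{so that}\qquad
\frac{\beta(1+y)}{\beta_e}=1-\beta y=\frac{1+\beta}{1+\beta_e}\ge\frac1\Gamma .
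\]
Lower the threshold of $e$ to $\beta$. Add a helper $e'$ of threshold $\beta$, with $s_{e'}=r_e+(\varepsilon,0)$ and $r_{e'}=s_{e'}+(\varepsilon(y/\beta)^{1/\alpha},0)$. Then $c_{e'}=y\varepsilon^\alpha$.

Let $P$ be the Perron vector of a light or heavy set $S$, and let $\rho=\rho(S)$. The signal of $e\in S$ is $Q=P_e\ell_e^{-\alpha}$, and its old interference is $I=\rho Q/\beta_e$. Keep the old powers, and give $e'$ the power $(1\pm\zeta)y\varepsilon^\alpha(Q+I)$. Here $\zeta=1/(4\Gamma^2)$, and the upper sign is used if $S$ is light.

Suppose first that $e'$ disturbed only $e$, and that the old senders were heard at $r_{e'}$ exactly as at $r_e$. The ratio $(A'P')/P'$ would then be $1/(1\pm\zeta)$ at $e'$, and $\rho$ at each unmodified message. At $e$ it would be
\[
\beta\rho/\beta_e+(1\pm\zeta)\beta y(1+\rho/\beta_e),
\]
which is within a factor $1\pm\zeta$ of $\beta y+(1-\beta y)\rho$. So it would be at most $1-3\zeta$ in the light case and at least $1+2\zeta$ in the heavy case.

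The true ratios differ from these by factors $1\pm\varepsilon\Gamma^{O(1)}$. Indeed, $r_{e'}$ is within $2\varepsilon$ of $r_e$. Moreover $P_{e'}\le\varepsilon^\alpha\Gamma^{O(1)}P_e$, so at every receiver outside its group, $e'$ causes at most $\varepsilon^\alpha\Gamma^{O(1)}$ times the interference of $e$. For small $\varepsilon$ the gaps survive.
\end{proof}

\subsection{Combining the Gadgets}
\begin{theorem}[Universality]\label{thm:univ}
Fix rational $\alpha>2$ and $\beta\ge1$. Let $M$ be a rational $m\times m$ matrix with zero diagonal and all other entries in $[1/\Gamma,\Gamma]$, where $m\le\Gamma$. In time polynomial in $\Gamma$ and the input size, one can construct $m$ requests and a set $B$ of $\Gamma^{O(1)}$ persistent messages in the plane, such that for every $S\subseteq\{1,\dots,m\}$,
\[
\rho(M_S)\le1-1/\Gamma\ \Rightarrow\ S\text{ is admissible},\qquad
\rho(M_S)\ge1+1/\Gamma\ \Rightarrow\ S\text{ is not admissible}.
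\]
All thresholds equal $\beta$, the endpoints are distinct integer points with coordinates $\Gamma^{O(1)}$, and $B$ has margin $\Gamma^{-O(1)}$.
\end{theorem}
\begin{proof}
Start from Lemma~\ref{lem:relay}, and apply Lemma~\ref{lem:chain} to the relays $u_{ij}$. The segments of the $v_{ij}$ remain an inverse polynomial distance apart, so we can apply Lemma~\ref{lem:chain} again to them. Then apply Lemma~\ref{lem:thr}. The terminals are the requests, and all other messages form $B$.

There are a constant number of replacements, so the final network is $\Gamma^{O(1)}$-bounded, and the two implications hold. The case $S=\emptyset$ gives the margin. Each step is given by explicit formulas. By Fact~\ref{fact:pert} it suffices to evaluate them to inverse polynomial accuracy, rounding the chain thresholds upward. At the end we round the coordinates and scale them to integers, which is harmless because scaling does not change $A$.
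\end{proof}

\begin{corollary}\label{cor:exact}
Fix rational $\alpha>2$ and $\beta\ge1$. For every nonnegative matrix $M$ with zero diagonal, there is a planar instance whose admissible sets are exactly the sets $S$ with $\rho(M_S)<1$.
\end{corollary}
\begin{proof}
Increase all off-diagonal entries slightly, to positive rationals. By continuity, every $\rho(M_S)<1$ stays below $1$. Every $\rho(M_S)\ge1$ strictly increases. Now apply Theorem~\ref{thm:univ} with $\Gamma$ large enough.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix rational $\alpha>2$, $\beta\ge1$ and $\epsilon>0$. In the plane, persistent MLS and admission control are NP-hard to approximate within $m^{1-\epsilon}$, even when $n=m^{O(1)}$ and $B$ has margin $\delta=m^{-O(1)}$. Hence they are NP-hard to approximate within $(m+n)^c$ or $\delta^{-c}$, for some $c=c(\alpha,\beta)>0$.
\end{corollary}
\begin{proof}
Given a graph on $m$ vertices, put $M_{ij}=2$ for adjacent vertices and $M_{ij}=1/(2m)$ for other pairs $i\ne j$. Independent sets have $\rho(M_S)\le1/2$, and all other sets have $\rho(M_S)\ge2$. Theorem~\ref{thm:univ} with $\Gamma=2m$ makes the admissible sets exactly the independent sets. The chromatic number and the independence number are NP-hard to approximate within $m^{1-\epsilon}$~\cite{Zu}.
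\end{proof}

As a by-product, list each message of $B$ three times as an ordinary message. Copies cannot share a round, so three rounds suffice exactly when the graph is 3-colorable. Thus the NP-hardness in~\cite{LS} extends to every rational $\alpha>2$.

\section{The Converse and the Algorithm}\label{sec:alg}
From now on the metric space and $\alpha>0$ are arbitrary.

\subsection{Effective Gain}
Put $\bar c_e=\ell_e^\alpha\beta/(1+\beta)$. Adding the signal of $e$ to both sides turns its SINR inequality into $P_e>\bar c_e\sum_fP_f\,g(s_f,r_e)$, where the sum now includes $f=e$. Since $\beta\ge1$,
\begin{equation}\label{eq:half}
\bar c_e\,g(s_e,r_e)\ge1/2 .
\end{equation}

Let $p\ne q$ be points that are not endpoints of $B$. A \emph{walk} from $p$ to $q$ is a sequence $e_1,\dots,e_k\in B$ with $k\ge0$. Its weight is
\[
g(p,r_{e_1})\,\bar c_{e_1}\,g(s_{e_1},r_{e_2})\,\bar c_{e_2}\cdots\bar c_{e_k}\,g(s_{e_k},q),
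\]
or $g(p,q)$ if $k=0$. It alternates between \emph{air steps}, which contribute the factors $g$, and \emph{message steps} from $r_e$ to $s_e$, which contribute the factors $\bar c_e$. The \emph{effective gain} $K(p,q)$ is the total weight of all walks.

The matrix $T=(\bar c_e\,g(s_f,r_e))_{e,f\in B}$ has spectral radius less than $1$, because $B$ is feasible. So $K$ is finite and can be computed from $(I-T)^{-1}$. Given powers for the requests, the powers that satisfy $B$ exceed the solution of the corresponding linear equations, and can be arbitrarily close to it. Substituting this solution shows that $S$ is admissible if and only if there are powers with
\begin{equation}\label{eq:adm}
P_i>\bar c_i\sum_{j\in S}K(s_j,r_i)P_j\qquad\text{for all }i\in S .
\end{equation}

\subsection{Persistent Messages Preserve the Metric Structure}
Call $D$ a \emph{$\kappa$-quasi-metric} if it is symmetric, vanishes exactly on the diagonal, is positive elsewhere, and satisfies $D(x,z)\le\kappa\max\{D(x,y),D(y,z)\}$. For example, $d^\alpha$ is a $2^\alpha$-quasi-metric.

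\begin{theorem}\label{thm:metric}
Fix $\alpha>0$ and $\beta\ge1$. Let $B$ be a feasible set of $n$ messages in a metric space, and let $X$ be a finite set of points that are not endpoints of $B$. One can compute positive functions $u,v$ and a $\kappa$-quasi-metric $D$ on $X$ with
\[
\frac{u(x)v(y)}{D(x,y)}\le K(x,y)\le\kappa\,\frac{u(x)v(y)}{D(x,y)}\qquad(x\ne y).
\]
Here $\kappa=O(1)$ if $\alpha<2$, $\kappa=O(\log^6n)$ if $\alpha=2$, and $\kappa=O(n^{3(\alpha-2)})$ if $\alpha>2$. If $B$ has margin $\delta$, then also $\kappa=O(\delta^{-12\alpha})$.
\end{theorem}

To prove this, add a point $o$ whose distance from every node is five times the diameter of all nodes. Fix $x\ne y$ in $X$, put $R=d(x,y)$, and define
\[
\xi(p)=\frac{d(x,p)}{R+d(x,p)},\qquad f(p)=\Big(\frac{\sqrt R}{R+d(x,p)}\Big)^\alpha .
\]
The inequalities $|d(x,p)-d(x,q)|\le d(p,q)\le d(x,p)+d(x,q)$ give
\begin{equation}\label{eq:split}
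f(p)f(q)\le g(p,q)\le f(p)f(q)\,|\xi(p)-\xi(q)|^{-\alpha}.
\end{equation}
So $g'(p,q)=g(p,q)-f(p)f(q)$ is nonnegative. From here on, walks are weighted with $g'$ in place of $g$, and $K'(p,q)$ denotes their total weight.

For a sender $s=s_e$, let $P_s$ be the total weight of the initial pieces of walks from $p$ that end with the factor $\bar c_e$. For a receiver $r=r_e$, let $Q_r$ be the total weight of the final pieces of walks to $q$ that begin with $\bar c_e$. Count $p$ as a sender with $P_p=1$, and $q$ as a receiver with $Q_q=1$. Put
\[
U(p)=\sum_sP_sf(s),\qquad V(q)=\sum_rf(r)Q_r .
\]
For $k\ge1$, let $z_k$ be the sum of all products $f(r_{e_1})\bar c_{e_1}g'(s_{e_1},r_{e_2})\cdots\bar c_{e_k}f(s_{e_k})$, and let $z=\sum_kz_k$. Expanding every factor $g$ as $g'+ff$ gives
\begin{equation}\label{eq:renew}
K(p,q)=K'(p,q)+U(p)\,(1+z+z^2+\cdots)\,V(q).
\end{equation}
In particular $z<1$, because $K$ is finite.

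\begin{lemma}[Cut]\label{lem:cut}
If $|\xi(p)-\xi(q)|\ge1/6$, then $K'(p,q)\le C\,U(p)V(q)$. Here $C$ is $O(1)$, $O(\log^2n)$ or $O(n^{\alpha-2})$ for $\alpha<2$, $\alpha=2$ or $\alpha>2$, respectively. If $B$ has margin $\delta$, then also $C=O(\delta^{-4\alpha})$.
\end{lemma}
\begin{proof}
Every step joins a sender $s$ and a receiver $r$. Call $|\xi(s)-\xi(r)|$ its \emph{size}. The walks containing an air step from $s$ to $r$ weigh at most $P_s\,g(s,r)Q_r$. Those containing the message step of $e$ weigh at most $P_{s_e}Q_{r_e}/\bar c_e$, which is at most $2P_{s_e}g(s_e,r_e)Q_{r_e}$ by \eqref{eq:half}. By \eqref{eq:split}, the walks with a step between $s$ and $r$ therefore weigh at most
\begin{equation}\label{eq:step}
3\,P_sf(s)\,f(r)Q_r\,|\xi(s)-\xi(r)|^{-\alpha}.
\end{equation}

\emph{The bounds in terms of $n$.} Consider the numbers $t$ between $\xi(p)$ and $\xi(q)$ that are at least $1/(48(n+1))$ away from the $\xi$-values of all $2n+2$ senders and receivers. They form a set of measure at least $1/12$. For each such $t$, every walk has a step whose ends have $\xi$-values on opposite sides of $t$. The size of this step is at least $|\xi(s)-t|^{1/2}|\xi(r)-t|^{1/2}$. So \eqref{eq:step} gives
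\[
K'(p,q)\le3\Big(\sum_sP_sf(s)|\xi(s)-t|^{-\alpha/2}\Big)\Big(\sum_rf(r)Q_r|\xi(r)-t|^{-\alpha/2}\Big).
\]
For $t$ uniform in this set, the two sums have expectations at most $JU(p)$ and $JV(q)$, where
\[
J=24\int_{1/(48(n+1))}^1\omega^{-\alpha/2}\,d\omega .
\]
By Markov's inequality, some $t$ makes both sums at most three times these bounds. So $C=27J^2$ works, and it has the stated order in each case.

\emph{The bound in terms of $\delta$.} Raising $\beta$ to $(1+\delta)\beta$ multiplies every $\bar c_e$ by at least $1+\delta'$, where $\delta'=\delta/(1+2\beta)$. The inequality $z<1$ still holds after this change. Hence $\sum_{l\ge k}z_l\le(1+\delta')^{-k}$.

A walk can be cut at a step of size at least $\omega$. For an air step we use $g'(s,r)\le\omega^{-\alpha}f(s)f(r)$. For a message step, \eqref{eq:half} and \eqref{eq:split} give $\bar c_e\le2\omega^{-\alpha}\cdot\bar c_ef(s_e)\cdot f(r_e)\bar c_e$, and $e$ then appears in both pieces. The pieces and the types of the cuts determine the walk.

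If a walk has more than $2k$ steps of size at least $\omega$, cut it at the first and the last of them. The middle piece then contains at least $k$ messages. So all such walks together weigh at most $9\omega^{-2\alpha}(1+\delta')^{-k}U(p)V(q)$.

Every walk either has a step of size at least $4^{-6}$, or has, for some $j\ge7$, more than $2^{j+1}$ steps of size at least $4^{-j}$. Otherwise its total size would be at most $\sum_{j\ge7}2^{j+1}4^{1-j}=1/8<1/6$. Using \eqref{eq:step} for the first case, we may take
\[
C=3\cdot4^{6\alpha}+9\sum_{j\ge7}(2^j)^{4\alpha}(1+\delta')^{-2^j}=O(\delta^{-4\alpha}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Define $u(p)=K(p,o)$, $v(q)=K(o,q)$ and $D_0(p,q)=u(p)v(q)/K(p,q)$. Let $\kappa=(C+1)^3$. We claim that
\begin{equation}\label{eq:mono}
D_0(x',y')\le\kappa D_0(x,y)\quad\text{for all distinct }x',y'\in X\text{ within distance }2d(x,y)\text{ of }x .
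\end{equation}
Put $Y=1/(1-z)\ge1$. By \eqref{eq:renew}, always $K(p,q)\ge YU(p)V(q)$. By Lemma~\ref{lem:cut}, $K(p,q)\le(C+1)YU(p)V(q)$ whenever $|\xi(p)-\xi(q)|\ge1/6$. We have $\xi(x)=0$, $\xi(y)=1/2$, $\xi(x'),\xi(y')\le2/3$ and $\xi(o)\ge5/6$. Therefore
\[
D_0(x',y')\le(C+1)^2\,YU(o)V(o),\qquad D_0(x,y)\ge YU(o)V(o)/(C+1),
\]
which proves \eqref{eq:mono}.

Let $D(x,y)=\max\{D_0(x,y),D_0(y,x)\}$ and $D(x,x)=0$. Taking $(x',y')=(y,x)$ in \eqref{eq:mono} gives $D_0\le D\le\kappa D_0$, which is the required bound on $K$. Finally, let $x,y,x'$ be distinct, and assume by symmetry that $d(x,y)\ge d(y,x')$. Then $x'$ is within $2d(x,y)$ of $x$, so \eqref{eq:mono} gives $D(x,x')\le\kappa D(x,y)$.
\end{proof}

\subsection{The Algorithm}
\begin{theorem}\label{thm:alg}
Fix $\alpha>0$ and $\beta\ge1$, and let $\kappa\ge2$ be as in Theorem~\ref{thm:metric}. In every metric space, admission control has a polynomial-time $O(\kappa^9)$-approximation, and persistent MLS has an $O(\kappa^9\log m)$-approximation.
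\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:metric} to the endpoints of the requests. The algorithm can use the least $\kappa\ge2$ for which the computed $u,v,D$ satisfy the theorem. Put $y_i=\bar c_iK(s_i,r_i)$. By \eqref{eq:half} and \eqref{eq:adm}, $1/2\le y_i<1$. Define
\[
L_i=\frac{\kappa\,\bar c_i\,u(s_i)v(r_i)}{1-y_i}\ge\frac{y_i}{1-y_i}D(s_i,r_i)\ge D(s_i,r_i),
\]
and let $A^*_{ij}=L_i/D(s_j,r_i)$ for $i\ne j$, with $A^*_{ii}=0$. In \eqref{eq:adm}, move the term $j=i$ to the left, divide by $1-y_i$, and use $u(s_i)P_i$ as the variables. The resulting matrix lies entrywise between $A^*/\kappa$ and $A^*$. Hence $\rho(A^*_S)<1$ implies that $S$ is admissible, and this in turn implies $\rho(A^*_S)<\kappa$.

Number the requests so that $L_1\le\dots\le L_m$. Following~\cite{K12}, put $\tau_0=1/(20\kappa^2)$ and, for $j<i$,
\[
W(j,i)=\min\Big\{1,\ \frac{L_j}{D(s_j,r_i)}+\frac{L_j}{D(s_i,r_j)}+\frac{L_iL_j}{D(s_j,r_i)D(s_i,r_j)}\Big\}.
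\]
Appendix~\ref{app:greedy} proves the following.

\begin{fact}\label{fact:greedy}
(a) If $\sum_{j\in S,\,j<i}W(j,i)\le\tau_0$ for all $i\in S$, then $\rho(A^*_S)<1$.

(b) If $\rho(A^*_S)<\kappa$, then $S$ has a subset $S'$ with $|S'|\ge|S|/(4\kappa^7)$ such that $\sum_{i\in S',\,i>q}W(q,i)\le6$ for every request $q$.
\end{fact}

Scan the requests in order, and accept $i$ if it receives total weight at most $\tau_0$ from the requests accepted so far. By (a), the accepted set $G$ is admissible. Apply (b) to an optimal set $S$. Each request of $S'\setminus G$ receives weight more than $\tau_0$ from $G$, so $\tau_0|S'\setminus G|\le6|G|$. Thus $|S|=O(\kappa^9)|G|$.

For persistent MLS, repeat this on the unscheduled requests. If $k$ rounds suffice, each repetition schedules an $\Omega(1/(\kappa^9k))$ fraction of those that remain.
\end{proof}

\begin{corollary}
Suppose there are two disjoint admissible sets of $t$ requests each, and no request of one is admissible together with a request of the other. Then $t=O(\kappa^9)$. So universality fails for $\alpha<2$, and at $\alpha=2$ this family requires $n\ge2^{t^{\Omega(1)}}$ for large $t$.
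\end{corollary}
\begin{proof}
Apply Fact~\ref{fact:greedy}(b) to both sets, and let $q$ be the first request in the two resulting subsets. By (a), $W(q,i)>\tau_0$ for every $i$ in the subset that does not contain $q$. That subset therefore has at most $6/\tau_0$ elements.
\end{proof}

\section{Open Problems}\label{sec:open}
At the free-space exponent $\alpha=2$, we do not know whether the logarithmic factors in Theorem~\ref{thm:metric} are necessary. For $\alpha>2$, the best ratio for admission control in the plane is a power of $n$, and likewise of $1/\delta$, but we have not determined the exponents. Our chains need the second dimension in order to cross, and it would be interesting to know how hard admission control is on a line.

\appendix
\section{Proof of the Chain Estimates (Fact~\ref{fact:chain})}\label{app:chain}
For $x\in[0,1]$, let $F_x(y)=H(y)(x^2-y^2)$. There is $L=O(a^4)=\Gamma^{O(1)}$ that bounds $H$, $|H'|$ and all $|F_x''|$ on $[0,1]$. Also $H\ge1$, $Z\le LN$, and $c_e\sigma^{-\alpha}=\beta_eN^\alpha$.

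(i) We have $\int_0^1H\ge a$ and $\int_0^1H(x)(1-x)\,dx\le3/2$. The corresponding Riemann sums have error $O(L/N)$, so their ratio is at most $2/a$ for large $N$.

(ii) Since $w(t)\le(|t|/2)^{-\alpha}$, we have $\sum_{t\ne0}w(t)\le2^{\alpha+2}$ and $\sum_{t\ne0}|t|w(t)=O(1)$. Moreover $h_j/h_k\le1+L|k-j|/N$ and $h_k\ge1/(LN)$. By \eqref{eq:ck},
\[
\frac{\sigma^\alpha}{c_k}=\frac1{\beta_eN^\alpha h_k}+\sum_{j\ne k}w(k-j)\frac{h_j}{h_k}\le\Gamma LN^{1-\alpha}+2^{\alpha+2}+O(L/N)\le2^{\alpha+2}+1 .
\]
The threshold $c_k/(\theta\sigma)^\alpha$ is thus at least $2\beta$, by the choice of $\theta$. It is $\Gamma^{O(1)}$ because $c_k\le c_e$.

(iii) The drift
\[
\mu=\sum_{t\ne0}t\,w(t)=\sum_{t\ge1}t\big((t-\theta)^{-\alpha}-(t+\theta)^{-\alpha}\big)
\]
is a positive constant. Put $\nu=\min\{\alpha-2,1/2\}>0$. In the following sums, $t=k-j$ ranges over the nonzero integers from $k-N+1$ to $k$. Omitting negative values of $t$ only increases $\sum t\,w(t)$. Therefore
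\[
\sum_tt\,w(t)\ge\mu-O\big((k+1)^{-\nu}\big),\qquad\sum_tt^2w(t)=O(N^{1-\nu}).
\]
Taylor's theorem gives $F_{x_k}(x_j)\ge2x_kH(x_k)\,t/N-Lt^2/(2N^2)$. Since $1\le H\le L$ and $x_k(k+1)^{-\nu}\le N^{-\nu}$, we obtain
\[
\frac{NZ}{\beta_eN^\alpha}\,E_k=N\sum_{j\ne k}w(k-j)F_{x_k}(x_j)\ge2\mu x_k-O(LN^{-\nu}).
\]
Take $\tau=\Lambda NZ/(\mu\beta_eN^\alpha)$. Then $\tau E_k\ge2\Lambda x_k-O(\Lambda LN^{-\nu})$ and $\tau\le\Lambda L\Gamma N^{2-\alpha}/\mu$. As $\alpha>2$, a sufficiently large power $N$ of $\Gamma$ gives both claims. \qed

\section{Proof of the Greedy Estimates (Fact~\ref{fact:greedy})}\label{app:greedy}
We use repeatedly that the $D$-distance between the ends of a three-step path is at most $\kappa^2$ times that of its longest step, and that $D(s_i,r_i)\le L_i$.

(a) All indices lie in $S$. As $\tau_0<1$, no weight is truncated. Let $I_i^+$ and $I_i^-$ be the sums of $P_k/D(s_k,r_i)$ over $k>i$ and over $k<i$. In decreasing order of $i$, set $P_i=2L_i(1+I_i^+)$. Then
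\[
I_i^-=\sum_{j<i}\frac{2L_j}{D(s_j,r_i)}+\sum_kP_k\sum_{j<\min\{i,k\}}\frac{2L_j}{D(s_k,r_j)D(s_j,r_i)} .
\]
The first sum is at most $2\tau_0$, and the term $k=i$ is at most $2\tau_0P_i/L_i$. Let $k\ne i$. Since $L_j\le D(s_j,r_i)$, we have $D(s_k,r_i)\le\kappa^2\max\{D(s_k,r_j),D(s_j,r_i)\}$. So
\[
\frac{L_j}{D(s_k,r_j)D(s_j,r_i)}\le\kappa^2\,\frac{W(j,i)+W(j,k)}{D(s_k,r_i)} .
\]
Altogether $I_i^-\le2\tau_0+4\tau_0(1+I_i^+)+4\kappa^2\tau_0(I_i^-+I_i^+)$. This gives $I_i^-\le(1+I_i^+)/2$, and hence $L_i(I_i^-+I_i^+)<P_i$.

(b) Let $G_{ij}=(A^*_{ij}A^*_{ji})^{1/2}$, and let $P$ be the Perron vector of $A^*_S$. The inequality of arithmetic and geometric means gives $\sum_{i,j\in S}G_{ij}\le\sum_{i,j\in S}A^*_{ij}P_j/P_i\le\kappa|S|$. Sample each element of $S$ with probability $\pi=\kappa^{-7}/2$, and discard those whose row sum within the sample exceeds $\kappa^{-6}$. In expectation at most $\pi^2\kappa^7|S|=\pi|S|/2$ elements are discarded. So there is $S'\subseteq S$ with $|S'|\ge|S|/(4\kappa^7)$ and
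\[
\sum_{j\in S'}G_{ij}\le\kappa^{-6}\qquad\text{for all }i\in S' .
\]

Let $d_{ij}$ be the least $D$-distance between an endpoint of $i$ and an endpoint of $j$. For $j<i$, both $D(s_j,r_i)$ and $D(s_i,r_j)$ are at most $\kappa^2\max\{L_i,d_{ij}\}$, and one of them is at most $\kappa\max\{L_j,d_{ij}\}$. So $G_{ij}\ge\kappa^{-3/2}\min\{1,L_j/d_{ij}\}$. For distinct $i,j\in S'$, it follows that
\begin{equation}\label{eq:sep}
\min\{L_i,L_j\}/d_{ij}\le\kappa^{3/2}G_{ij}\le\kappa^{-9/2}.
\end{equation}

Fix a request $q$, and let $S''=\{i\in S':i>q\}$, which we may assume is nonempty. For distinct $i,j\in S''$,
\begin{equation}\label{eq:via}
d_{ij}\le\kappa^2\max\{d_{qi},L_q,d_{qj}\}.
\end{equation}
Let $i_0\in S''$ minimize $d_{qi}$. For every other $i\in S''$, \eqref{eq:sep} and \eqref{eq:via} give $d_{i_0i}\le\kappa^2d_{qi}$. Hence
\[
\sum_{i\ne i_0}L_q/d_{qi}\le\kappa^{7/2}\sum_iG_{i_0i}\le1 .
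\]
This bounds the sum over $i\ne i_0$ of each of the first two terms of $W(q,i)$. It also bounds the sum of the third terms over those $i\ne i_0$ with $L_i\le d_{qi}$.

It remains to treat the third terms for $S^*=\{i\in S'':L_i>d_{qi}\}$. Let $i_1$ be the first element of $S^*$, if there is one, and let $i$ be any other. By \eqref{eq:sep} and \eqref{eq:via}, $d_{qi}\ge\kappa^{5/2}L_{i_1}$. On the other hand, $D(s_{i_1},r_q)$, $D(s_q,r_{i_1})$ and $L_q$ are all at most $\kappa^2L_{i_1}$. Paths through the two endpoints of $q$ therefore give
\[
D(s_{i_1},r_i)\le\kappa^2D(s_q,r_i),\qquad D(s_i,r_{i_1})\le\kappa^2D(s_i,r_q).
\]
So the third term of $W(q,i)$ is at most $\kappa^4G_{i_1i}^2$, and these terms sum to at most $1$. Adding $W(q,i_0)+W(q,i_1)\le2$ gives a total of at most $6$. \qed

\end{document}
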